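# The exact worst-case cost of random pooling in group testing with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators for group testing data with missing covariates have so far been built and analysed one model at a time. We compare pooled and individual testing without specifying a model for the prevalence or for the missing mechanism. Suppose that $n$ individuals are pooled at random into groups of fixed size $k$ and tested without error. Suppose also that the overall prevalence is at most $1-q_*\le 1/3$, and that the probability of infection given an individual's observed record is at least $\eta>0$. Let $\kappa_k=1+(q_*^{1-k}-1)/\eta$ and fix $\varepsilon>0$. We convert any estimator based on $(1-\varepsilon)n/\kappa_k$ individually tested subjects into an estimator based on the pooled data. For a bounded target in a Hilbert space, the mean squared error increases by at most an exponentially small term. The constant $\kappa_k$ cannot be improved. Weaker comparisons hold for $L_a$ losses, confidence sets, tests with known error rates and, up to logarithmic factors, arbitrary metrics. The conversion is explicit, but in general it takes exponential time.

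**Keywords:** comparison of experiments, effective sample size, minimax risk, multiple imputation, pooled data, U-statistic.

## 1 Introduction

In group testing (Dorfman, 1943), specimens from several individuals are mixed and only the mixture is tested. An investigator who considers this design needs to know which analyses remain possible after pooling, and how much accuracy is lost.

The literature answers these questions case by case. Delaigle and Meister (2011) showed that a smooth conditional prevalence can be estimated from randomly pooled data at the usual nonparametric rate. Multivariate and semiparametric models were studied by Delaigle et al. (2014) and Wang et al. (2014). Delaigle, Huang and Lei (2020), whose work is our starting point, allowed a covariate to be missing with a probability that depends on the unobserved disease status. For a single covariate, their spline estimator again attains the rate of non grouped data. They also proposed multivariate estimators, without deriving rates, and described the difficulty of constructing confidence intervals. Further constructions treat missing specimens and imperfect tests (Delaigle and Tan, 2024), nonmonotone missingness in parametric models (Delaigle and Tan, 2023), and treatment effects under retesting (Maung and Zheng, 2026).

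Each setting has required a new method. A mechanism that is missing at random for individuals generally ceases to be so after pooling, and the usual weights and imputations involve statuses that are no longer observed. Thus procedures for individual data, such as those of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) for nonmonotone missingness, cannot be applied directly.

We show that, as far as attainable mean squared error is concerned, one construction covers all procedures. It applies when pooling is random, group sizes are bounded, the test is perfect, and the probability of infection given the observed record is bounded away from zero. We form artificial individual samples, apply the given estimator to each, and combine the results with signed weights. The weights do not depend on the estimator, the target or the missing mechanism. As a consequence, pooling changes no polynomial minimax rate for a bounded target under squared Hilbert loss, even where that rate is not known. When the prevalence is at most one third, we also find the exact worst-case factor by which pooling reduces the sample size.

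The closest general results concern corrupted labels. Kearns (1998) and Natarajan et al. (2013) correct averages for label noise. For a known invertible corruption, van Rooyen and Williamson (2015) transfer bounds for empirical risk minimisation and two-point lower bounds. Fixed channels can also be compared through the less noisy order, which tensorises and has a $\chi^2$ characterisation (Makur and Polyanskiy, 2018). Pooling, however, is not a known channel acting separately on each individual. The members of a group share one response, and the noise level depends on the unknown prevalence. Both features must be handled without first order loss to obtain the exact constant.

Section 2 describes the data and section 3 gives the construction. The comparison and its sharpness are stated in section 4. Section 5 treats other losses and imperfect tests. The main proofs are in the appendix.

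## 2 Model and data

Each individual has a disease status $Y\in\{0,1\}$ and a *record* $O$, which takes values in an arbitrary measurable space $\mathcal O$. The record contains everything observed about the individual apart from the test. With missing covariates, it consists of the missingness pattern $\Delta$ and the observed components of the covariate vector $X$.

The $n$ individuals form $J$ groups of non random sizes $n_1,\dots,n_J$. The pairs $(O_{i,j},Y_{i,j})$ are independent with common law $P$. We observe all the $O_{i,j}$ and
$$Z_j^*=\prod_{i=1}^{n_j}(1-Y_{i,j}),\qquad j=1,\dots,J.$$
Group $j$ is negative if $Z_j^*=1$ and positive otherwise. We put $q_0=\mathbb P(Y=0)$, which is unknown.

An *individual sample* of size $m$ has law $P^m$, so that both records and statuses are seen. For a measurable function $T$ of such a sample, $\mathbb E\|T\|^2$ is computed under $P^m$. We write $\nu T=\int T\,d\nu$ for a signed measure $\nu$.

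Fix an integer $\bar k$ and constants $\eta>0$ and $q_*\in[2/3,1-\eta)$.

**Assumption A**

(A1) $\max_j n_j\le\bar k$.

(A2) $\mathbb P(Y=1\mid O)\ge\eta$ almost surely.

(A3) $q_0\ge q_*$.

Let $\mathcal P$ be the set of laws satisfying (A2) and (A3), and define
$$\kappa_k=1+\frac{q_*^{1-k}-1}{\eta},\qquad n_{\rm eff}=\sum_{j=1}^J\frac{n_j}{\kappa_{n_j}}.\tag{2.1}$$

Assumption (A2) involves no smoothness and no ignorability. For example, suppose that $p(x)=\mathbb P(Y=1\mid X=x)\ge p_{\min}>0$ and that, for some $\lambda\in(0,1]$ and every pattern $r$,
$$\mathbb P(\Delta=r\mid X,Y=1)\ge\lambda\,\mathbb P(\Delta=r\mid X,Y=0).$$
Then Bayes' formula gives (A2) with $\eta=\lambda p_{\min}$. In the univariate model of Delaigle, Huang and Lei (2020), $X$ is observed with probability $p_y$ when $Y=y$. If $p_0,p_1\in(0,1)$, we can take $\lambda=\min\{p_1/p_0,(1-p_1)/(1-p_0)\}$.

## 3 Multiple imputation with signed weights

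### 3.1 Main ideas

Suppose first that all groups have size $k\ge2$, and let $s=q_0^k$. Let $F_y$ be the law of $O$ given $Y=y$. The records of a negative group are independent with law $F_0$. Let $G$ be the joint law of the records of a positive group, and $\bar G$ its one-dimensional marginal.

The law of $O$ equals both $sF_0+(1-s)\bar G$ and $q_0F_0+(1-q_0)F_1$. Hence
$$P(\cdot\,,0)=s^{1/k}F_0,\qquad P(\cdot\,,1)=(s-s^{1/k})F_0+(1-s)\bar G.\tag{3.1}$$
This is a form of the correction used by Delaigle and Meister (2011). It expresses $P$ as a mixture of three laws from which we have data, with one negative weight. Expanding $P^m$ gives an unbiased estimator of $\mathbb ET$ for any $T$, provided that $s$ is known.

The absolute weights in this expansion have an exponentially large sum. We shall see that averaging over all choices of records nevertheless controls the second moment. The key step is that a variance inequality for sample means extends to all functions of the sample, with arbitrarily little loss in the constant.

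Replacing $s$ by an estimate is not enough, because an error of order $n^{-1/2}$ perturbs $P^m$ by a non negligible amount. Instead we expand around a pilot value of $s$, to an order proportional to $n$, and estimate each term without bias. Unbiased estimation of polynomial approximations is a familiar device in functional estimation; see Lepski et al. (1999).

### 3.2 The weights

Fix $\varepsilon\in(0,1)$ and let $m=\lfloor(1-\varepsilon)n/\kappa_k\rfloor$. Let $\delta>0$ be a small constant, chosen in Appendix A as a function of $(\bar k,\eta,q_*,\varepsilon)$. Put $D=\lceil\delta J\rceil$ and $J_1=J-D$. Let $\tilde s$ be the proportion of negative groups among the last $D$, and set
$$M_0=k\lfloor(1-\delta)\tilde sJ_1\rfloor,\qquad M_1=\lfloor(1-\delta)(1-\tilde s)J_1\rfloor,$$
$$\mathcal L=\{l\in\mathbb Z:\ |l-(1-\tilde s^{1/k})m|\le\delta m\}.$$
From the first $J_1$ groups we form two lists. The *negative list* consists of the $M_0$ records in the first $M_0/k$ negative groups. The *positive list* consists of the first $M_1$ positive groups.

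Each position in an artificial sample of size $m$ has one of three types. The weights depend on a trial value $t\in(0,1)$ of $s$.

| Type $i$ | Source of the record | Imputed status | Weight $\pi_t(i)$ |
|---|---|---|---|
| 1 | negative list | 0 | $t^{1/k}$ |
| 2 | negative list | 1 | $t-t^{1/k}$ |
| 3 | positive list | 1 | $1-t$ |

For $\omega\in\{1,2,3\}^m$, let $l(\omega)$ be the number of positions of type 2 or 3. Fill the positions of types 1 and 2 by sampling records without replacement from the negative list. Fill those of type 3 by sampling groups without replacement from the positive list and taking one random member of each. Let $\mu_\omega$ be the law of the resulting sample given the data, and put
$$\nu_t=\sum_{\omega:\ l(\omega)\in\mathcal L}\Big\{\prod_{i=1}^m\pi_t(\omega_i)\Big\}\mu_\omega .\tag{3.2}$$

Next, let $U_0=1$ and
$$U_d(t)=\binom{J_1}{d}^{-1}\sum_{j_1<\dots<j_d\le J_1}\ \prod_{i=1}^d(Z_{j_i}^*-t),$$
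which is unbiased for $(s-t)^d$. We define
$$\tilde\nu=\sum_{d=0}^D\frac{U_d(\tilde s)}{d!}\,\frac{\partial^d\nu_t}{\partial t^d}\Big|_{t=\tilde s},\qquad \hat\nu=\frac{\tilde\nu}{\tilde\nu1}.\tag{3.3}$$
If any step is undefined, for example because a list is too short, we take $\hat\nu$ to be an arbitrary point mass. Thus $\hat\nu$ always has finite support and total mass one.

For a general design, let $N_k$ be the number of individuals in groups of size $k$. Discard the sizes with $N_k/\kappa_k<\varepsilon n_{\rm eff}/(4\bar k)$. Apply the construction to each remaining size, with $\varepsilon/2$ in place of $\varepsilon$; for $k=1$ use the point mass at the observed sample. The product of these measures is defined on samples of size at least
$$(1-\varepsilon/2)(1-\varepsilon/4)n_{\rm eff}-\bar k,$$
which exceeds $(1-\varepsilon)n_{\rm eff}$ for large $n$. For $m\le(1-\varepsilon)n_{\rm eff}$, we let $\hat\nu$ be its marginal on the first $m$ positions.

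## 4 Theoretical properties

### 4.1 Comparison with individual testing

**Theorem 1.** *Let $\varepsilon\in(0,1)$. There exist $c>0$ and $n_0$, depending only on $(\bar k,\eta,q_*,\varepsilon)$, with the following property. Suppose that Assumption A holds, $n\ge n_0$ and $1\le m\le(1-\varepsilon)n_{\rm eff}$. Then there is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le e^{-cn}$, such that*
$$\mathbb E\big(\|\hat\nu T\|^2\,1_{\mathcal E}\big)\le(1+e^{-cn})\,\mathbb E\|T\|^2\tag{4.1}$$
*for every function $T$ of an individual sample of size $m$ with values in a separable Hilbert space. The event $\mathcal E$ depends on $P$ but not on $T$.*

Suppose that the target $\psi$ lies in a known closed convex subset $\mathcal C$ of the Hilbert space, of finite diameter $d_{\mathcal C}$. This covers the estimation of $p(x)$ at a point, of the curve $p$ under integrated squared error on a bounded set, of a bounded parameter vector, and of a distribution under squared Hellinger distance.

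A *model* is any set of pairs $(P,\psi)\in\mathcal P\times\mathcal C$, and it may change with $n$. Let $R_{\rm ind}(m)$ be its minimax mean squared error for an individual sample of size $m$, and let $R_{\rm pool}$ be that for the pooled data.

**Corollary 1.** *Under the conditions of Theorem 1, let $T^*$ be the projection of $\hat\nu T$ on $\mathcal C$. For every $P\in\mathcal P$ and $\psi\in\mathcal C$,*
$$\mathbb E\|T^*-\psi\|^2\le(1+e^{-cn})\,\mathbb E\|T-\psi\|^2+d_{\mathcal C}^2e^{-cn}.\tag{4.2}$$
*Consequently, in every model,*
$$R_{\rm ind}(n)\le R_{\rm pool}\le R_{\rm ind}\big(\lfloor(1-\varepsilon)n_{\rm eff}\rfloor\big)+2d_{\mathcal C}^2e^{-cn}.\tag{4.3}$$

*Proof.* Apply (4.1) to $T-\psi$, using $\hat\nu1=1$ and the fact that projection cannot increase the distance to $\psi$. This gives (4.2). The upper bound in (4.3) follows since $R_{\rm ind}\le d_{\mathcal C}^2$. The lower bound holds because the pooled data are a function of $n$ individual observations. ∎

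Since $n_{\rm eff}\ge n/\kappa_{\bar k}$, any minimax rate of the form $n^{-a}(\log n)^{a'}$ is the same for the two kinds of data. This applies to the multivariate model (5.12) of Delaigle, Huang and Lei (2020) whenever Assumption A holds, whatever smoothness or sparsity is imposed on the prevalence, the missing mechanism and the covariate density. It applies equally to nonmonotone and nonignorable mechanisms.

Moreover, (4.2) holds separately at each $P$, with the same $T^*$. If $T$ adapts to unknown smoothness in mean squared error, or satisfies an oracle inequality, then $T^*$ inherits this property up to the exponentially small terms.

### 4.2 Sharpness

The effective sample size (2.1) cannot be increased, even with a scalar covariate that is missing completely at random.

**Theorem 2.** *For every $\varepsilon>0$ there is a one-parameter model, with laws in $\mathcal P$ and with target a value of the conditional prevalence, such that*
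$$\liminf_{n\to\infty}\frac{R_{\rm pool}}{R_{\rm ind}(\lfloor(1+\varepsilon)n_{\rm eff}\rfloor)}>1$$
*for every sequence of designs satisfying (A1). Both risks are of order $n^{-1}$.*

For example, if $k=4$, $q_*=0.95$ and $\eta=0.025$, then $\kappa_4\approx7.65$. In large samples each pooled test is then worth at least $0.52$ individual tests in every problem covered by Corollary 1, and the exact value $4/\kappa_4$ is approached in some of them. Particular problems can be much more favourable to pooling. Since $\kappa_k\to\infty$ as $\eta\to0$ for $k\ge2$, no constant works for all models if (A2) is dropped.

**Remark 1.** The restriction $q_*\ge2/3$ is used only to obtain $q_0^k\kappa_k\ge1$. For any $q_*\in(0,1-\eta)$, the proof gives Theorem 1 with $\kappa_k$ replaced by $\max(\kappa_k,q_*^{-k})$. The conclusions about rates are unchanged.

**Remark 2.** Ordinary imputation cannot reproduce even one individual observation uniformly over $\mathcal P$. Take groups of size $k\ge2$ and let $O=X$ be uniform on $2L$ points. Let $p=p_+$ on a random half $S$ of the points and $p=p_-$ elsewhere, where $\eta\le p_-<p_+\le1-q_*$.

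Fix $n$ and let $L\to\infty$, so that the observed $X$'s are distinct with probability tending to one. The posterior probability that any given point lies in $S$ is then at most $\rho+o(1)$, where
$$\rho=\frac{1-(1-p_+)q_0^{k-1}}{2(1-q_0^k)}<\frac{p_+}{2(1-q_0)}.$$
Therefore $Y\{1(X\in S)-\rho\}$ has average expectation at most $o(1)$ for any imputed pair. Its true expectation is $p_+/2-\rho(1-q_0)$, a positive number that does not depend on $n$. Thus Theorem 1 cannot be obtained by simulating individual data.

## 5 Other losses and imperfect tests

### 5.1 $L_a$ losses, tests and confidence sets

We may assume that $e^{-cn}\le1/4$ in Theorem 1. Apply (4.1) and Markov's inequality to the indicators of a set $A$ of individual samples and of its complement. This gives
$$\mathbb P\{\hat\nu(A)>\tfrac12,\ \mathcal E\}\le5P^m(A),\qquad \mathbb P\{\hat\nu(A)\le\tfrac12,\ \mathcal E\}\le5P^m(A^c).\tag{5.1}$$
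In particular, any hypothesis test can be transferred, with each error probability multiplied by at most 5 and increased by at most $e^{-cn}$.

**Corollary 2.** *Assume the conditions of Theorem 1, and let $\psi\in[0,1]$.*

*(i) If $T$ takes values in $[0,1]$, let $T^\dagger=\int_0^11\{\hat\nu(T>t)>1/2\}\,dt$. For all $a\ge1$,*
$$\mathbb E|T^\dagger-\psi|^a\le5\,\mathbb E|T-\psi|^a+e^{-cn}.$$

*(ii) If $\mathcal I\subset[0,1]$ is a jointly measurable confidence set based on $m$ individuals, let $\mathcal I^*=\{t:\hat\nu(t\in\mathcal I)>1/2\}$. With $|\cdot|$ denoting Lebesgue measure,*
$$\mathbb P(\psi\notin\mathcal I^*)\le5\,\mathbb P(\psi\notin\mathcal I)+e^{-cn},\qquad \mathbb E|\mathcal I^*|\le5\,\mathbb E|\mathcal I|+e^{-cn}.$$

*Proof.* Let $S=\{t\in(\psi,1]:\hat\nu(T>t)>1/2\}$. Then
$$(T^\dagger-\psi)_+^a\le|S|^a\le\int_Sa(t-\psi)^{a-1}\,dt .$$
By (5.1), the expectation of the right side on $\mathcal E$ is at most $5\mathbb E(T-\psi)_+^a$. The negative part is treated in the same way, using the second inequality in (5.1). Part (ii) follows from (5.1) and Fubini's theorem. ∎

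Applying (i) at each $x$ and integrating transfers $L_a$ risk bounds for the curve $p$. By (ii), a uniformly valid confidence set for $p(x)$ of level $1-\alpha/6$ gives, for large $n$, a pooled one of level $1-\alpha$ with comparable expected size.

### 5.2 Arbitrary metrics

For a general metric, such as the supremum norm on continuous functions, our comparison loses logarithmic factors. We do not know whether they are necessary.

**Theorem 3.** *There exist $C$ and $m_0$, depending only on $(\bar k,\eta,q_*)$, with the following property. Suppose that (A1) holds, $m\ge m_0$ and $n\ge Cm(\log m)^2$. Let $\varrho>0$, and let $T$ be a function of $m$ individuals with values in a separable metric space with metric $\mathrm d$. Then there is a randomised estimator $T^*$, based on the pooled data, such that for all $P\in\mathcal P$ and all $\psi$,*
$$P^m\{\mathrm d(T,\psi)>\varrho\}\le1/3\quad\Longrightarrow\quad\mathbb P\{\mathrm d(T^*,\psi)>C\varrho\log m\}\le1/m.$$

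### 5.3 Imperfect tests

Suppose now that, given all records and statuses, test results are independent and depend only on the true status of each group. Suppose that the sensitivity ${\rm Se}$ and specificity ${\rm Sp}$ are known, with ${\rm Se}+{\rm Sp}>1$. The comparison is still with perfectly tested individuals. Here we do not obtain the sharp constant.

**Theorem 4.** *Suppose that Assumption A holds and that also $\mathbb P(Y=0\mid O)\ge\eta$. There exist $c_0>0$ and a modified $\hat\nu$ for which the conclusion of Theorem 1 holds whenever $n\ge n_0$ and $m\le c_0n$. The constants $c_0,c,n_0$ depend only on $(\bar k,\eta,q_*,{\rm Se},{\rm Sp})$. Hence (4.2) and Corollary 2 hold for such $m$.*

## Appendix A: Proof of Theorem 1

### A.1 Reductions and notation

By summing over an orthonormal basis, we may take $T$ real, with $\mathbb ET^2<\infty$. Inequality (4.1) passes to marginals. It also passes to products of independent measures, by applying it to one factor at a time and using Fubini's theorem. Each size retained in section 3.2 has $N_k$ of order $n$. It therefore suffices to treat a common size $k\ge2$, with $n=kJ$ and $m=\lfloor(1-\varepsilon)n/\kappa_k\rfloor$.

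Write $q=q_0$, $\kappa=\kappa_k$, $\sigma^2=s(1-s)$ and $\theta=(1-\varepsilon)^{1/3}$. We choose $\delta$ small, then $b\in(0,\delta)$ small, and then $n$ large. Constants $C$ depend only on $(\bar k,\eta,q_*,\varepsilon)$, and not on $\delta$ or $b$. Constants $c>0$ may also depend on $\delta$ and $b$. Both may change from line to line.

By Hoeffding's inequality, $|\tilde s-s|\le b$ outside an event of probability $e^{-cn}$. We condition on such a value of $\tilde s$.

Imagine that the first $J_1$ groups are continued into an infinite independent sequence, and form the two lists from this sequence. The lists are then independent samples from $F_0$ and $G$, and they are independent of all the test results. For small $b$, they coincide with the actual lists outside an event of probability $e^{-cn}$. We work with these extended lists.

Since $\eta\le1-q$ and $q\ge q_*$,
$$\kappa\ge1+\frac{q^{1-k}-1}{1-q}=q^{1-k}(1+q+\dots+q^{k-1}).$$
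Thus $\kappa\ge k$ and $s\kappa\ge q+q^2\ge1$, so that $m\le(1-\varepsilon)\min(J,ksJ)$. Also $1-q\le1-s$. For small $\delta$, every $l\in\mathcal L$ therefore satisfies
$$1\le l\le m\le M_0,\qquad l\le M_1,\qquad \max\Big\{\frac{l}{(1-q)m},\frac{m-l}{qm},\frac{ksJ}{M_0},\frac{(1-s)J}{M_1}\Big\}\le\theta^{-1/2}.\tag{A.1}$$

Expand
$$H(z)=\nu_{s+z}T=\sum_{d\ge0}H_dz^d,\qquad|z|<s.$$
The main step is the following bound, proved in sections A.2 to A.4.

**Proposition A.1.** *With $\gamma_0=1$ and $\gamma_d=(\theta J/\sigma^2+Cd)^d/d!$, we have $\sum_{d\ge0}\mathbb EH_d^2/\gamma_d\le\mathbb ET^2$.*

By (A2), $F_0\le CF_1$ and $\bar G\le CF_1$. Each $H_d$ is thus a finite linear combination of values of $T$ at samples whose laws have bounded densities with respect to $P^m$. Hence $T\mapsto H_d$ is continuous in $L_2$.

Functions that depend on the records through a finite partition of $\mathcal O$ are dense in $L_2(P^m)$, and passing to a partition preserves Assumption A. By Fatou's lemma, we may assume that $\mathcal O$ is finite when proving Proposition A.1.

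### A.2 A first order inequality

Let $e$ and $f$ be vectors of orthonormal basis functions for the mean zero subspaces of $L_2(F_0)$ and $L_2(G)$. Put $F_0^x=(1+x\cdot e)F_0$ and $G^y=(1+y\cdot f)G$, and let $\bar G^y$ be the average of the $k$ marginals of $G^y$.

For $v=(z,x,y)$, define $P_v$ by substituting $(s+z,F_0^x,\bar G^y)$ in (3.1). With $q_z=(s+z)^{1/k}$ and $u_z=1+q_z+\dots+q_z^{k-1}$, this reads
$$P_v(\cdot\,,0)=q_zF_0^x,\qquad P_v(\cdot\,,1)=(1-q_z)F_1^v,\qquad F_1^v=F_0^x+u_z(\bar G^y-F_0^x).$$
We have
$$F_1^v-F_1=(F_0^x-F_0)+(u_z-u_0)(\bar G-F_0)+u_z\{(\bar G^y-\bar G)-(F_0^x-F_0)\}.$$
By the Cauchy–Schwarz inequality and $F_0,\bar G\le CF_1$, the densities of $F_0^x-F_0$ and $\bar G^y-\bar G$ with respect to $F_1$ have $L_2(F_1)$ norms at most $C|x|$ and $C|y|$. The function $u_z$ is analytic and bounded on $|z|\le s/2$. Cauchy's estimates therefore give
$$F_1^v=(1+h_v)F_1,\qquad h_v=\sum_{i\ge0}z^iL_iv,\qquad\|L_iv\|^2\le C^{i+1}|v|^2,\tag{A.2}$$
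where the $L_i$ are linear maps into the mean zero subspace of $L_2(F_1)$.

Let $\dot q=q^{1-k}/k$ be the derivative of $q_z$ at zero, and put $\zeta=\dot q^2/\{q(1-q)\}$.

**Lemma A.1.** *For all $v$,*
$$\zeta z^2+q|x|^2+(1-q)\|L_0v\|^2\le\frac\kappa k\Big\{\frac{z^2}{\sigma^2}+ks|x|^2+(1-s)|y|^2\Big\}.$$

*Proof.* Write a function of one individual as $g=g_1(O)+(1-Y)g_2(O)$, and let $\beta=F_0g_2$. Consider one group, with result $Z$, and let bars denote averages over its members. Put
$$V=q^{1-k}Z\{\bar g_2-(1-1/k)\beta\},\qquad W=\bar g_1+V.$$
Since $\mathbb E(V\mid O_i,Y_i)=(1-Y_i)g_2(O_i)/k$, we have
$$k\,{\rm cov}(\bar g_1,V)={\rm cov}\{g_1,(1-Y)g_2\}.$$
Moreover,
$$k\,{\rm var}\,V=q^{2-k}\{F_0g_2^2-(1-1/k)\beta^2\}-q^2\beta^2/k\le q^{2-k}F_0g_2^2-q^2\beta^2,$$
whereas ${\rm var}\{(1-Y)g_2\}=qF_0g_2^2-q^2\beta^2$. By (A2), ${\rm var}\,g\ge\mathbb E\,{\rm var}(g\mid O)\ge\eta qF_0g_2^2$. Hence
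$$k\,{\rm var}\,W\le{\rm var}\,g+(q^{1-k}-1)qF_0g_2^2\le\kappa\,{\rm var}\,g.\tag{A.3}$$

Now let
$$S=\frac{z(Z-s)}{\sigma^2}+Z\sum_{i=1}^kx\cdot e(O_i)+(1-Z)\,y\cdot f(O_1,\dots,O_k).$$
Its three terms are centred and orthogonal, so $\mathbb ES^2$ is the expression in braces in the lemma. Conditioning on $Z$ gives
$$\mathbb E(WS)=z(\dot q\beta+F_0g_1-\bar Gg_1)+(F_0^x-F_0)(qg_2+sg_1)+(1-s)(\bar G^y-\bar G)g_1.$$
This is the linear term in $v$ of
$$P_vg=q_zF_0^xg_2+(s+z)F_0^xg_1+(1-s-z)\bar G^yg_1.$$

Take $g$ to be the linear term in $v$ of $dP_v/dP$. It equals $\dot qz/q+x\cdot e$ when $Y=0$, and $-\dot qz/(1-q)+L_0v$ when $Y=1$. Then $Pg=0$, $\mathbb E(WS)=Pg^2$, and $Pg^2$ is the left side of the lemma. By (A.3), $(Pg^2)^2\le(\kappa/k)\,Pg^2\,\mathbb ES^2$. ∎

Fix $l\in\mathcal L$ and put
$$A=M_0-m+l\ge l,\qquad B=\theta J/\sigma^2-m\zeta/\theta.$$
Multiply Lemma A.1 by $m\le\theta^3kJ/\kappa$ and use (A.1). This gives
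$$m\zeta z^2+(m-l)|x|^2+l\|L_0v\|^2\le\theta^2\big(Jz^2/\sigma^2+M_0|x|^2+M_1|y|^2\big).$$
It follows that $B\ge0$ and
$$\theta^{-1}l\|L_0v\|^2\le Bz^2+\theta\big(A|x|^2+M_1|y|^2\big).\tag{A.4}$$

### A.3 Ordering of kernels

We use the classical link between unbiased estimation and covariances of likelihood ratios (Barankin, 1949), together with the ordering of positive kernels (Aronszajn, 1950). The facts needed are as follows.

Call a formal power series $K(v,v')$ *positive* if its coefficient array, indexed by pairs of monomials, is symmetric and has positive semidefinite finite principal submatrices. Write $K\preceq K'$ if $K'-K$ is positive.

Sums and coefficientwise limits of positive series are positive. So are products, since the quadratic form of a product is a restriction of that of the tensor product. We may therefore add and multiply inequalities between positive series.

If $\phi_v=\sum_\mu\phi_\mu v^\mu$ has coefficients in a Hilbert space, the quadratic form of $\langle\phi_v,\phi_{v'}\rangle$ at a finitely supported vector $\alpha$ is $\|\sum\alpha_\mu\phi_\mu\|^2$. This series is thus positive, and the Cauchy–Schwarz inequality gives
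$$\Big\langle\sum_i\phi_v^i,\sum_i\phi_{v'}^i\Big\rangle\preceq\sum_i\lambda_i^{-1}\langle\phi_v^i,\phi_{v'}^i\rangle,\qquad
\langle T,\phi_v\rangle\langle T,\phi_{v'}\rangle\preceq\|T\|^2\langle\phi_v,\phi_{v'}\rangle,\tag{A.5}$$
where the $\lambda_i$ are positive and sum to one.

Put $w=zz'$, $a_0=x\cdot x'$, $a_1=y\cdot y'$ and $\tau_C=w/(1-Cw)$. All of these are positive.

**Lemma A.2.** *Let $1\le l\le\min(A,M)$ be integers and let $0<\theta<1$. Let $R$ be a series in $w$ with nonnegative coefficients and no constant term. If*
$$0\preceq lK\preceq R+(\theta+C\tau_C)(Aa_0+Ma_1),$$
*then, with $C'=C+C/(1-\theta)$,*
$$(1+K)^l\preceq(1+a_0)^A(1+a_1)^M\exp(R+C'\tau_{C'}).$$

*Proof.* Write $(l)_i$ for the falling factorial. The multinomial theorem gives
$$(1+K)^l\preceq\sum_{i+j+r\le l}\frac{(l)_{i+j+r}}{l^{i+j+r}}\,\frac{(Aa_0)^i}{i!}\,\frac{(Ma_1)^j}{j!}\,\frac{R^r}{r!}\,(\theta+C\tau_C)^{i+j}.$$
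Because $l\le\min(A,M)$,
$$\frac{(l)_{i+j+r}}{l^{i+j+r}}\le\frac{(l)_i}{l^i}\,\frac{(l)_j}{l^j}\le\frac{(A)_i}{A^i}\,\frac{(M)_j}{M^j}.$$
Since binomial probabilities are at most one, for every $N$ we have
$$(\theta+C\tau_C)^N\preceq\sum_{i\ge0}\Big(\frac{C\tau_C}{1-\theta}\Big)^i=1+\frac{C\tau_{C'}}{1-\theta}\preceq\exp(C'\tau_{C'}).$$
Substitute these bounds and sum over all $i,j,r\ge0$. ∎

### A.4 Proof of Proposition A.1

Apply (A.5) to (A.2), with $\lambda_0=\theta$ and $\lambda_i=(1-\theta)2^{-i}$ for $i\ge1$. We obtain
$$\langle h_v,h_{v'}\rangle\preceq\theta^{-1}\langle L_0v,L_0v'\rangle+C\tau_C(w+a_0+a_1).$$
By (A.4) and $l\le\min(A,M_1,J)$,
$$l\langle h_v,h_{v'}\rangle\preceq Bw+CJw\tau_C+(\theta+C\tau_C)(Aa_0+M_1a_1).$$
Since $A+m-l=M_0$, Lemma A.2 yields
$$(1+a_0)^{m-l}(1+\langle h_v,h_{v'}\rangle)^l\preceq(1+a_0)^{M_0}(1+a_1)^{M_1}\exp(Bw+CJw\tau_C+C\tau_C).\tag{A.6}$$
The right side does not depend on $l$.

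Let $\Lambda_v=dP_v^m/dP^m$, and let $1_{\mathcal L}$ indicate that the number of infected individuals belongs to $\mathcal L$. Then
$$\mathbb E(1_{\mathcal L}\Lambda_v\Lambda_{v'})=\sum_{l\in\mathcal L}\binom mlQ_0^{m-l}Q_1^l(1+a_0)^{m-l}(1+\langle h_v,h_{v'}\rangle)^l,$$
where $Q_0=q_zq_{z'}/q$ and $Q_1=(1-q_z)(1-q_{z'})/(1-q)$ are positive. Another application of (A.5), with the same $\lambda_i$, gives
$$Q_0+Q_1=1+\frac{(q_z-q)(q_{z'}-q)}{q(1-q)}\preceq\exp(\zeta w/\theta+Cw\tau_C).$$

Insert (A.6) and extend the sum to $0\le l\le m$. The exponent becomes $\theta Jw/\sigma^2+CJw\tau_C+C\tau_C$. As $\tau_C=w+Cw\tau_C$, it is dominated by $(\theta J/\sigma^2+C)\tau_C$ after enlarging $C$.

For $a>0$ and $d\ge1$, the coefficient of $w^d$ in $\exp(a\tau_C)$ is
$$\sum_{i=1}^d\frac{a^i}{i!}\binom{d-1}{i-1}C^{d-i}\le\frac{(a+Cd)^d}{d!}.$$
Put $\varphi(v)=\mathbb E(T1_{\mathcal L}\Lambda_v)$. By the second inequality in (A.5),
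$$\varphi(v)\varphi(v')\preceq\mathbb ET^2\cdot K(v,v'),\qquad K=(1+a_0)^{M_0}(1+a_1)^{M_1}\sum_d\gamma_dw^d.$$
The series $K$ is diagonal, say $K=\sum_\mu K_\mu v^\mu v'^\mu$. Evaluating the two quadratic forms at finite truncations of the vector $(\varphi_\mu/K_\mu)$ gives
$$\sum_{\mu:\,K_\mu>0}\varphi_\mu^2/K_\mu\le\mathbb ET^2.\tag{A.7}$$

It remains to identify the left side. Let $\ell_{x,y}$ be the likelihood ratio of the two lists under $(F_0^x,G^y)$ relative to $(F_0,G)$. Distinct positions in (3.2) use distinct list entries, so
$$\varphi(v)=\mathbb E\{H(z)\ell_{x,y}\}=\sum_dz^d\,\mathbb E(H_d\ell_{x,y}).$$
Also $\mathbb E(\ell_{x,y}\ell_{x',y'})=(1+a_0)^{M_0}(1+a_1)^{M_1}$. The coefficients of the polynomial $\ell_{x,y}$ are therefore orthogonal, and their squared norms are the coefficients of this diagonal series.

These coefficients are the symmetrised products of basis functions, as in the decomposition of Hoeffding (1948). They span the functions that are symmetric within each list, and $H_d$ is such a function. By Parseval's identity, the left side of (A.7) equals $\sum_d\mathbb EH_d^2/\gamma_d$. ∎

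### A.5 Removing the unknown prevalence

Let $\mathcal U$ be the linear map on polynomials in $z$ of degree at most $D$ that sends $z^d$ to $U_d(s)$. By the binomial theorem, it sends $\{z-(\tilde s-s)\}^d$ to $U_d(\tilde s)$. Let $\Pi$ take the Taylor polynomial of degree $D$ at $\tilde s-s$. Then (3.3) reads
$$\tilde\nu T=\mathcal U\Pi H=I_1+I_2,\qquad I_1=\sum_{d\le D}H_dU_d(s),\qquad I_2=\sum_{d>D}H_d\,\mathcal U\Pi z^d.$$

The $U_d(s)$ are orthogonal and independent of $H$. With $\Gamma=(J_1-D)/\sigma^2$,
$$\mathbb EU_d(s)^2=\sigma^{2d}\Big/\binom{J_1}{d}\le\min(1,\ d!/\Gamma^d),\qquad d\le D.$$
Put $\theta_1=(1+\theta)/2$. The constant in $\gamma_d$ does not depend on $\delta$, so we can choose $\delta$ small enough that
$$\gamma_d\le(\theta_1\Gamma)^d/d!,\qquad d\le2D.\tag{A.8}$$
Proposition A.1 now gives
$$\mathbb EI_1^2\le\mathbb ET^2,\qquad\text{while}\qquad\mathbb EI_1=\mathbb EH_0=\mathbb E(T1_{\mathcal L}).\tag{A.9}$$

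The coefficient of $z^i$ in $\Pi z^d$ has absolute value at most $\binom di(2b)^{d-i}$. By Minkowski's inequality and Proposition A.1,
$$\|I_2\|_2\le\|T\|_2\sum_{d>D}r_d,\qquad r_d=\gamma_d^{1/2}\sum_{i\le D}\binom di(2b)^{d-i}\|U_i(s)\|_2 .$$

For $D<d\le2D$, use (A.8), the bound $\binom di(i!/d!)^{1/2}\le d^{(d-i)/2}/(d-i)!$, and $\Gamma\le d/(\delta\sigma^2)$. For small $b$ these give
$$r_d\le\theta_1^{d/2}\exp\{2b(d\Gamma)^{1/2}\}\le\theta_1^{d/4}.$$
For $d>2D$ we have $\gamma_d\le(C/\delta)^d$. Hence, again for small $b$,
$$r_d\le(C/\delta)^{d/2}\,2^d(2b)^{d/2}\le2^{-d}.$$
Thus $\|I_2\|_2\le e^{-cn}\|T\|_2$, and
$$\mathbb E(\tilde\nu T)^2\le(1+e^{-cn})\,\mathbb ET^2.\tag{A.10}$$

Finally, take $T=1$. For small $b$, Hoeffding's inequality gives $\mathbb E1_{\mathcal L}\ge1-e^{-cn}$. By (A.9) and the bound on $I_2$, $\mathbb E(\tilde\nu1-1)^2\le e^{-cn}$. So, for some $c_1>0$, $|\tilde\nu1-1|\le e^{-c_1n}$ outside an event of exponentially small probability.

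Let $\mathcal E$ be the event that this last inequality holds, that $|\tilde s-s|\le b$, and that the actual and extended lists coincide. It does not depend on $T$. Dividing by $\tilde\nu1$ on $\mathcal E$, using (A.10) and integrating over the pilot proves (4.1), after decreasing $c$. ∎

## Appendix B: Proof of Theorem 2

Fix a small $\alpha\in(0,1-q_*-\eta)$. Let $X$ be uniform on $[0,1]$, and let it be observed with probability $1/2$, independently of $(X,Y)$. Put $p=\psi$ on $[0,\alpha]$ and $p=1-q_*$ elsewhere, where $\psi\in[\eta,\eta+\alpha]$.

Call an individual *marked* if $X$ is observed and lies in $[0,\alpha]$. Then $\mathbb P(Y=0\mid O)$ equals $1-\psi$ for a marked individual, $q_*$ for any other observed $X$, and $q_*+\alpha(1-\psi-q_*)$ when $X$ is missing. These laws belong to $\mathcal P$.

For individual data, the proportion infected among marked individuals gives
$$\limsup_{m\to\infty}mR_{\rm ind}(m)\le\frac{2\eta(1-\eta)}{\alpha}\{1+O(\alpha)\}.\tag{B.1}$$

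For pooled data, the law of the records does not depend on $\psi$. Given its records, a group of size $k$ is negative with probability $\rho_\psi=\prod_i\mathbb P(Y_i=0\mid O_i)\in[q_*^k,1-\eta]$. Its Fisher information is
$$\mathbb E\big[(\partial_\psi\rho_\psi)^2/\{\rho_\psi(1-\rho_\psi)\}\big].$$

Groups with no marked member have $\partial_\psi\rho_\psi=O(\alpha)$, and those with at least two have probability $O(\alpha^2)$. Exactly one member is marked with probability $k\alpha/2+O(\alpha^2)$. In that case $\rho_\psi=(1-\eta)q_*^{k-1}+O(\alpha)$ and $\partial_\psi\rho_\psi=-q_*^{k-1}+O(\alpha)$. Uniformly in $\psi$ and $k\le\bar k$, the information is therefore
$$\frac{k\alpha}{2(1-\eta)(q_*^{1-k}-1+\eta)}+O(\alpha^2)=\frac k{\kappa_k}\,\frac{\alpha}{2\eta(1-\eta)}\{1+O(\alpha)\}.$$

Take a fixed smooth prior that vanishes at the endpoints and has finite Fisher information. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the average information in the data. Thus
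$$\liminf_{n\to\infty}n_{\rm eff}R_{\rm pool}\ge\frac{2\eta(1-\eta)}{\alpha}\{1-O(\alpha)\}.$$
With (B.1), the lower limit in the theorem is at least $(1+\varepsilon)\{1-O(\alpha)\}$, which exceeds one for small $\alpha$.

The same lower bound with all $n_j=1$, together with (B.1) and (4.3), shows that both risks are of order $n^{-1}$. ∎

## Appendix C: Proof of Theorem 3

We first reduce the failure probability by the majority argument of Nemirovsky and Yudin (1983). Compute $\lceil108\log m\rceil$ independent copies of $T$, and select, if possible, one that is within $2\varrho$ of more than half of them. By Hoeffding's inequality, the result is within $3\varrho$ of $\psi$ except with probability at most $m^{-6}$.

Renaming $3\varrho$ as $\varrho$, we may therefore assume that $T$ uses $m'=m\lceil108\log m\rceil$ individuals and fails with probability at most $m^{-6}$.

Let $N=\lceil\log_2m'\rceil$. Split the groups into $N+2$ batches, each with effective size at least $2m'$. Theorem 1 applies to each batch, with $\varepsilon=1/2$ and sample size $m'$. The exceptional events have total probability at most $(N+2)e^{-cm'}$, and we leave them out of the bounds below.

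Take $m'$ records from the first batch and evaluate $T$ for all $2^{m'}$ assignments of statuses. One assignment is the true one. Hence this list of candidates has a member within $\varrho$ of $\psi$, except with probability at most $m^{-6}$.

We shorten the list in $N$ rounds, using a dichotomy between dense and sparse regions similar to that of Indyk (2001). Suppose that the current list has $S$ members, counted with multiplicity, and that one of them is within a known distance $R$ of $\psi$. Call a point *heavy* if more than $\sqrt S$ members are within $R+\varrho$ of it. For each member $a$, let
$$A_a=\{T\text{ is not heavy and }\mathrm d(T,a)\le R+\varrho\}.$$
Using a fresh batch, keep the members with $\hat\nu(A_a)>1/2$. Add $\lfloor m\sqrt S\rfloor$ members drawn at random with replacement from the old list.

We have $\sum_aP^{m'}(A_a)\le\sqrt S$. By (5.1) and Markov's inequality, the new list has at most $m^2\sqrt S$ members, except with probability at most $10m^{-2}$.

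With high probability it also has a member within $R+2\varrho$ of $\psi$. There are two cases.

- If some heavy point is within $\varrho$ of $\psi$, then more than $\sqrt S$ old members are within $R+2\varrho$ of $\psi$. The random draws miss all of them with probability at most $e^{1-m}$.
- Otherwise, a member $a$ within $R$ of $\psi$ satisfies $P^{m'}(A_a^c)\le m^{-6}$. By (5.1), it is discarded with probability at most $5m^{-6}$.

In each successful round, $S/m^4$ is replaced by at most its square root. After $N$ rounds the list has at most $2m^4$ members, one of which is within $R=(2N+1)\varrho$ of $\psi$.

With the last batch, output any member $a$ such that $\hat\nu\{\mathrm d(T,a)\le R+\varrho\}>1/2$, or an arbitrary point if there is none. By (5.1), the close member fails this test with probability at most $5m^{-6}$. Each member farther than $R+2\varrho$ from $\psi$ passes it with probability at most $5m^{-6}$.

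The total failure probability is $O(Nm^{-2})$, which is at most $1/m$ for large $m$. Since $N=O(\log m)$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Keep only a group size $k$ that accounts for at least $n/\bar k$ individuals, and let $J$ be the number of these groups. Keep only the first record of each group. Let $Z$ indicate a negative test result, and put $\chi={\rm Se}+{\rm Sp}-1$. Now
$$s=\mathbb P(Z=1)=1-{\rm Se}+\chi q^k,$$
which is bounded away from 0 and 1.

Let $G_0$ and $G_1$ be the laws of the retained record given $Z=1$ and $Z=0$. If $F$ is the law of $O$, then
$$F=sG_0+(1-s)G_1,\qquad P(\cdot\,,0)=\frac{sG_0-(1-{\rm Se})F}{\chi q^{k-1}},\qquad P(\cdot\,,1)=F-P(\cdot\,,0).$$
This expresses $P$ as a signed mixture of four types. The weights are known functions of $s$ that sum to one, and they are analytic and bounded on a disc of fixed radius about $s$.

Define $\nu_t$ with these types and no restriction on $l(\omega)$. Use lists of lengths $M_0=\lfloor(1-\delta)\tilde sJ_1\rfloor$ and $M_1=\lfloor(1-\delta)(1-\tilde s)J_1\rfloor$, and define $\hat\nu$ by (3.3).

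The two-sided condition gives $G_0,G_1\le CP(\cdot\,,i)$ for $i=0,1$. Perturbing $(s,G_0,G_1)$ as in section A.2 therefore gives $dP_v/dP=1+h_v$, where $h_v$ has an expansion of the form (A.2) in $L_2(P)$.

Take $\theta=1/2$. If $m\le c_0n$ with $c_0$ small, then $m\le\min(M_0,M_1)$, and (A.5) gives
$$m\langle h_v,h_{v'}\rangle\preceq\theta Jw/\sigma^2+CJw\tau_C+(\theta+C\tau_C)(M_0a_0+M_1a_1).$$
Here $\mathbb E(\Lambda_v\Lambda_{v'})=(1+\langle h_v,h_{v'}\rangle)^m$. Lemma A.2, with $l=m$, bounds it by the same diagonal series as in section A.4. The remainder of sections A.4 and A.5 applies with $1_{\mathcal L}=1$. ∎
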